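# Approximation of Metric Constrained Path Covering with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Constrained Path Covering Problem, tasks must be covered at minimum cost by paths of acyclic networks, each path having at most $d$ tasks and a limited weight. When a network may supply several paths, a greedy heuristic achieves a ratio of about $\ln d$. We ask what becomes of this ratio with $r$ weight limits, none of which may be violated. For networks satisfying the triangle inequality and every integer $\tau\ge1$, we obtain the ratio $(1+r/\tau)(1+\ln d)$ in time $(2r\tau)^{O(r)}|I|^{O(\tau)}$, where $|I|$ is the input size. The algorithm extends to networks with Pareto fronts of polynomial size. Under the Exponential Time Hypothesis the trade-off is nearly optimal: for $r\ge2$ and any $\epsilon>0$, time $O(|I|^\tau)$ forces a factor $1+\Omega_\epsilon\big(r/(\tau\log r)^{1+\epsilon}\big)$ in front of the logarithm.

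**Keywords:** constrained path, multiple resources, set covering, dynamic programming, parameterized approximation.

## 1 Problem statement

We consider the Constrained Path Covering Problem of Alfandari [1] with $r$ resources, and call it $r$-CPCP. There is a set $V$ of $n$ tasks and a set $K$ of commodities, such as types of crews or vehicles. Commodity $k$ has an acyclic graph $G^k=(V^k\cup\{s^k,t^k\},A^k)$ with $V^k\subseteq V$. Each arc has a cost $c^k_{ij}\in\mathbb N$ and a weight vector $w^k_{ij}\in\mathbb N^r$, written in binary. An $s^k$–$t^k$ path $p$ is *feasible* if its task set $V(p)$ has at most $d^k\le n$ elements and $w(p)\le b^k$, where $b^k\in\mathbb N^r$. Vectors are compared coordinatewise.

With $\mathcal P$ the set of feasible paths of all commodities, the problem is

$$\min\Big\{\sum_{p\in\mathcal P}c(p)x_p\ :\ \sum_{p:\,i\in V(p)}x_p\ge1\ \ \forall i\in V,\quad x\in\{0,1\}^{\mathcal P}\Big\}.$$

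A commodity may therefore supply several paths. This is the version solved by the greedy heuristic of [1]. The initial formulation in [1] allows only one path per commodity, but then even feasibility is NP-hard (Proposition 1).

We write $d=\max_kd^k$, $H(d)=\sum_{i\le d}1/i\le1+\ln d$, and $\log=\log_2$. An instance has *unit costs* if arcs from a source to a task cost 1 and all other arcs cost 0.

For $r=1$, the approach of [1] gives ratio $(1+\epsilon)H(d)$ in time polynomial in $|I|$ and $1/\epsilon$. That paper closes by remarking that its result would not survive additional resources. For arbitrary graphs this is so, since one cannot even find a feasible path. This obstacle disappears in the common situation where skipping a task is allowed and never costs anything extra. We ask how much additional resources then change the ratio.

Call an instance *metric* if, whenever $(i,j)$ and $(j,l)$ are arcs of $G^k$, so is $(i,l)$, with $c^k_{il}\le c^k_{ij}+c^k_{jl}$ and $w^k_{il}\le w^k_{ij}+w^k_{jl}$. More generally, the *profile* of a path is $\varphi(p)=(c(p),|p|,w(p))$, where $|p|$ counts arcs. Let $F^k(x,y)$ be the set of minimal profiles of $x$–$y$ paths in $G^k$, and let $\pi=\max_{k,x,y}|F^k(x,y)|$. Metric instances have $\pi=1$.

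**Theorem 1.** *For all integers $r,\tau\ge1$, $r$-CPCP can be approximated within $(1+r/\tau)H(d)$ in time $(2r\tau)^{O(r)}(\pi|I|)^{O(\tau)}$.*

The lower bounds assume the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Assume ETH. For every $\epsilon>0$ there is $\gamma>0$ such that, for all integers $r\ge2$ and $\tau\ge1$, no algorithm running in time $O(|I|^\tau)$ approximates metric unit-cost $r$-CPCP within*
$$\Big(1+\frac{\gamma\,r}{(\tau\log r)^{1+\epsilon}}\Big)(1+\ln d).$$

**Theorem 3.** *Assume ETH. For every $\epsilon>0$ and $\tau\ge1$, and all sufficiently large $r$, no algorithm running in time $O(|I|^\tau)$ approximates metric unit-cost $r$-CPCP within $r^{1-\epsilon}(1+\ln d)$, even if all weights and budgets are at most $n$.*

On metric instances with any fixed $r\ge2$, every ratio $(1+\epsilon)H(d)$ is thus attainable in polynomial time, while under ETH the ratio $1+\ln d$ is not. In time $f(r)|I|^{O(1)}$, the best factor in front of the logarithm is at most $r+1$ and, under ETH, at least $r/(\log r)^{1+o(1)}$.

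The standard methods for several resources either violate the budgets slightly [17], take time polynomial in their numerical values, or enumerate $n^{O(d)}$ paths. Approximation schemes without violation are known for multidimensional knapsack [11] and for various budgeted independence systems [12]. There, deleting an element frees its weight, whereas skipping a task may free nothing. We use instead the *excess* of a path and the removal of segments of large excess, ideas from single-budget orienteering [3, 4, 6]. See also [18] for the repair of one violated budget in acyclic graphs.

The closest lower bounds concern knapsack [10, 15]. In particular, Doron-Arad, Kulik and Manurangsi [10] approximate $r$-dimensional knapsack with polynomially bounded weights within $O(\sqrt r)$ in time $f(r)|I|^{O(1)}$, and show that this is optimal under Gap-ETH. By Theorem 3, path covering loses a factor of almost $r$ in the same regime, and this loss multiplies the set covering logarithm.

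Section 2 proves Theorems 2 and 3 and reduces Theorem 1 to a subproblem. Section 3 approximates that subproblem, and Section 4 concludes.

## 2 Complexity and approximation

We first explain the two restrictions in our setting.

**Proposition 1.** *Deciding whether a cover exists is NP-hard (a) for metric instances if each commodity may supply only one path, and (b) for general instances with $r=2$.*

*Proof.* (a) Take a CNF formula in which no clause contains a variable and its negation. The tasks are the clauses. Each variable $x$ is a commodity whose graph has two disjoint transitively closed chains between source and sink: the clauses containing $x$, and those containing $\bar x$. Costs and weights are zero and $d^k=n$. A cover exists exactly when the formula is satisfiable.

(b) We use the classical reduction from Partition (see [12]). Given numbers $a_i$, form a series of diamonds whose $i$-th pair of branches has weights $(a_i,0)$ and $(0,a_i)$, with both budgets equal to $\frac12\sum a_i$. Every task except one junction also gets a commodity of its own. That junction can be covered exactly when the numbers can be split evenly. □

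By the sparsification lemma [14], ETH gives a constant $\xi>0$ such that 3-SAT cannot be solved in time $O(2^{\xi N})$, where $N$ is the number of variables plus clauses. We apply two known reductions to the same formula.

**Proposition 2.**

*(a) [9, 16] For every $\epsilon'>0$, a 3-CNF formula can be mapped in polynomial time to a Set Covering instance $(E,\mathcal S)$ and a number $\kappa_0$. The minimum size $\kappa$ of a cover satisfies $\kappa\le\kappa_0$ if the formula is satisfiable, and $\kappa>(1-\epsilon')\kappa_0\ln|E|$ otherwise.*

*(b) [13] There are constants $\delta\in(0,1)$ and $\Delta$, and for each $\epsilon>0$ a constant $C_\epsilon$, such that the following holds for every fixed integer $g\ge1$. A 3-CNF formula can be mapped in time $O(2^{N/g})$ to a system $\Gamma$ of $M\le C_\epsilon g^{1+\epsilon}$ binary constraints over an alphabet $\Sigma$ of size $O(2^{N/g})$, each variable occurring in at most $\Delta$ constraints. If the formula is satisfiable, so is $\Gamma$. Otherwise every assignment violates at least $\delta M$ constraints.*

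Part (b) is the PCP theorem of [13, Theorems 1.8 and 4.2], followed by the usual reductions of arity and degree (see [8]). These change the number of constraints, the gap and $\log|\Sigma|$ by constant factors only. We call its two cases YES and NO, and take $\Sigma=\{1,\dots,|\Sigma|\}$.

**Definition 1.** *A* list system *with $\rho$ resources consists of $m$ lists of $Q$ items and a budget $B\in\mathbb N^\rho$. Item $y\in\mathbb Z_Q$ of list $i$ has weight $a(i,y)\in\mathbb N^\rho$. A* packing *takes at most one item from each list and has total weight at most $B$. The largest size of a packing is denoted $\mathrm{val}$.*

A packing problem lets us ignore the wrong items, but a covering problem makes us serve every task. The next construction overcomes this by giving each commodity its own cyclic shift of the items. It also nests the system $h$ times, which raises the gap to the power $h$.

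**Proposition 3.** *Take a list system, an integer $h\ge1$, and a Set Covering instance $(E,\mathcal S)$ of optimum $\kappa$. In time polynomial in their sizes and in $(mQ)^h$, one can build a metric unit-cost instance with $\rho(1+m+\dots+m^{h-1})$ resources, $n=(mQ)^h|E|$ and $d=m^h|E|$, such that:*

1. *if $\mathrm{val}=m$, there is a cover with $Q^h\kappa$ paths;*
2. *every cover has at least $(m/\mathrm{val})^hQ^h\kappa$ paths, and none exists if $\mathrm{val}=0$;*
3. *every nonzero weight or budget entry occurs in the list system.*

*Proof.* A *cell* is a word $u=(i_1,y_1)\cdots(i_h,y_h)$ over $\{1,\dots,m\}\times\mathbb Z_Q$. The tasks are the pairs $(u,f)$ with $f\in E$. Write $u\prec u'$ if $i_j<i'_j$ at the first position $j$ where the words differ. Order $E$ arbitrarily, and put $(u,f)\prec(u',f')$ if $u\prec u'$, or if $u=u'$ and $f<f'$. This is a strict partial order.

For each word of length less than $h$ over $\{1,\dots,m\}$, create a group of $\rho$ resources with budget $B$. Create a commodity $(S,\sigma)$ for each $S\in\mathcal S$ and $\sigma\in\mathbb Z_Q^h$, with task limit $m^h|E|$. Its tasks are those with $f\in S$. Its arcs are all ordered pairs $x\prec x'$, where the source is placed below and the sink above all tasks.

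For this commodity, the *charge* of a nonempty word $(i_1,y_1)\cdots(i_j,y_j)$ is $a(i_j,y_j+\sigma_j)$ in group $i_1\cdots i_{j-1}$, and zero in the other groups. Let $\mathrm{Pre}(x)$ be the set of nonempty prefixes of the cell of task $x$. For the source and sink this set is empty. The weight of arc $(x,x')$ is the total charge of $\mathrm{Pre}(x')\setminus\mathrm{Pre}(x)$. The inclusion $Z\setminus X\subseteq(Z\setminus Y)\cup(Y\setminus X)$ gives the triangle inequality for weights, and unit costs satisfy it too. Prefixes of different lengths are charged to different groups, which gives item 3.

Suppose that items $z_1,\dots,z_m$, one from each list, form a packing. For a given $\sigma$, the $m^h$ cells with $y_j=z_{i_j}-\sigma_j$ for all $j$ form a chain. Let commodity $(S,\sigma)$ visit all its tasks in these cells. Tasks with a given prefix are consecutive, so each prefix is charged once. Each group receives $\sum_i a(i,z_i)\le B$, and the path is feasible. Every cell arises for some $\sigma$. Letting $S$ range over a minimum set cover proves item 1.

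Now take any feasible path. Every nonempty prefix of a cell that it visits is charged at least once. Among these prefixes, consider the one-letter extensions of a fixed word. They have distinct last list indices, because the visited cells are pairwise comparable. They are also charged to the same group. Their shifted items therefore form a packing, so there are at most $\mathrm{val}$ of them. Hence the path visits at most $\mathrm{val}^h$ cells. Each of the $(mQ)^h$ cells must be visited by at least $\kappa$ paths, which proves item 2. □

We next turn $\Gamma$ into a list system. Each list will consist of the satisfying assignments of a few constraints. We may assume that no list is empty, since otherwise the formula is known to be unsatisfiable. Lists are brought to a common size $Q\ge|\Sigma|$ by repeating items.

The first and last encodings in the proof below are variants of those in [10]. The sampling step is the usual disperser argument, as in [5].

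**Proposition 4.** *Fix $r\ge2$ and $M$, and put $\ell=\lceil(2/\delta)\ln r\rceil$. Each of the following list systems can be built from $\Gamma$ in time $|\Sigma|^{O(\log r)}$, up to a factor depending on $r$ and $M$, and has $\mathrm{val}=m$ in the YES case.*

*(a) A system with at most $r$ resources and $\mathrm{val}\le m/(1+\gamma_0r/M)$ in the NO case, where $\gamma_0>0$ is an absolute constant.*

*(b) For any given $m\le r$, a system with at most $2\ell m^2$ resources, all numbers at most $|\Sigma|$, and $\mathrm{val}<2M/(\delta\ell)$ in the NO case.*

*Proof.* Choose an absolute constant $C_0\ge32/\delta$ such that $r\ge8\ell$ whenever $r>C_0$.

*Part (a) for $r\le C_0M$.* Take one list for each constraint, so $m=M$. Put $D=\min(\lfloor r/2\rfloor,M)\ge r/C_0$, and partition the constraints into $D$ blocks of size at most $2M/D$. For a block $X$, let $X^+\supseteq X$ be the set of constraints sharing a variable with a member of $X$.

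Consider all equalities stating that the item chosen for a constraint of $X$ and the item chosen for another constraint agree on a shared variable. Write them as $v_j=v'_j$ for $j=0,1,\dots$. Since $|v_j-v'_j|<|\Sigma|$, they all hold exactly when
$$\sum_j|\Sigma|^j(v_j-v'_j)=0.$$
Collecting terms, this equation reads $\sum_{i\in X^+}\alpha_i=0$, where $\alpha_i$ depends only on the item of list $i$.

Let $Z$ be the maximum of all $|\alpha_i|$. Create two resources with budget $|X^+|Z$. An item of list $i\in X^+$ has weights $Z+\alpha_i$ and $Z-\alpha_i$ in them, and other items have weight zero. If all lists of $X^+$ are used, the two budgets hold exactly when the equation does. This uses $2D\le r$ resources and gives $\mathrm{val}=m$ in the YES case.

Suppose that a packing omits $x$ lists. Each list belongs to $X^+$ for at most $2\Delta$ blocks. Hence all equalities hold in all but $2\Delta x$ blocks, and one assignment satisfies all constraints outside these exceptional blocks. In the NO case this forces $2\Delta x\cdot2M/D\ge\delta M$, so $x\ge\delta r/(4\Delta C_0)$. With $\gamma_0=\delta/(4\Delta C_0)$ we obtain
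$$\mathrm{val}\le M(1-\gamma_0r/M)\le m/(1+\gamma_0r/M).$$

*Sampling.* Let $m\le r$ and $\nu=\lceil2M/(\delta\ell)\rceil$. There exist sets $X_1,\dots,X_m$ of at most $\ell$ constraints each, any $\nu$ of which together contain more than $(1-\delta)M$ constraints. Indeed, form each set by $\ell$ independent uniform draws. The probability that some $\nu$ of them lie inside some set of at most $(1-\delta)M$ constraints is at most
$$r^\nu2^M\exp(-\delta\ell\nu)\le2^M\exp(-\delta\ell\nu/2)\le2^M\exp(-M)<1.$$
Such sets can be found by exhaustive search, in time depending only on $r$ and $M$.

Let list $i$ contain the satisfying assignments of $X_i$, which involve at most $2\ell$ variables. In the NO case, a family of pairwise consistent items from distinct lists has size at most $\nu-1<2M/(\delta\ell)$. It remains to enforce consistency.

*Part (a) for $r>C_0M$.* Take $m=\lfloor r/(4\ell)\rfloor\ge\max(2,r/(8\ell))$. For each list $i$ and each of its variables $x$, create a resource with budget $W=m^{|\Sigma|+1}$. An item assigning $v$ to $x$ has weight $W-(m-1)m^v$ if it belongs to list $i$, and weight $m^v$ otherwise. Items not assigning $x$ have weight zero.

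A consistent choice respects this budget. If list $i$ assigns $v$ and another list assigns a larger value, the budget is exceeded. A second resource, with the order of $\Sigma$ reversed, excludes smaller values. We use at most $4\ell m\le r$ resources, and in the NO case
$$\frac m{\mathrm{val}}\ge\frac{\delta r}{16M}\ge1+\frac{\delta r}{32M}\ge1+\frac{\gamma_0r}M.$$

*Part (b).* For each ordered pair of distinct lists $(i,j)$ and each shared variable, create a resource with budget $|\Sigma|$. Value $v$ has weight $v$ in list $i$ and weight $|\Sigma|-v$ in list $j$. Other lists have weight zero. When both lists are used, the resources of $(i,j)$ and $(j,i)$ are respected exactly when the two values agree. □

*Proof of Theorem 2.* Fix $\epsilon,r,\tau$. Given a formula, apply Proposition 2(b) with $g=\lceil C_1\tau\log r\rceil$, where $C_1$ is a large constant depending only on $\xi$. Then apply Proposition 4(a). For a suitable $\gamma>0$ independent of $r$ and $\tau$,
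$$1+\gamma_0r/M\ge1+2\lambda,\qquad\text{where }\lambda=\gamma r/(\tau\log r)^{1+\epsilon}.$$
Choose $\epsilon'>0$ with $(1-\epsilon')(1+2\lambda)>1+\lambda$, and apply Proposition 2(a) to the same formula. Combine the results by Proposition 3 with $h=1$, adding null resources to reach exactly $r$.

If the formula is satisfiable, an algorithm with the stated ratio returns a cover with at most
$$(1+\lambda)(1+\ln m+\ln|E|)\,Q\kappa_0$$
paths. If it is unsatisfiable, every cover has more than
$$(1+2\lambda)(1-\epsilon')\ln|E|\cdot Q\kappa_0$$
paths. Since $m$ is bounded independently of $N$, the second quantity exceeds the first once $|E|$ exceeds a constant. For smaller $E$, Set Covering can be solved exactly in polynomial time. We can therefore decide satisfiability by running the algorithm up to its time bound and checking its output.

The total time is $2^{O(N\tau\log r/g)}\,\mathrm{poly}(N)$. The constant in the exponent is absolute, and only the polynomial depends on $\epsilon,r,\tau$. For large $C_1$ this is $O(2^{\xi N})$, contradicting ETH. □

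*Proof of Theorem 3.* Fix $h$ with $h/(h+2)>1-\epsilon$. Apply Proposition 2(b) with exponent $2$ and $g=\lceil C_1h\tau\log r\rceil$, so that $M=O(\log^2r)$ as $r$ grows. Apply Proposition 4(b) with $m=\lfloor r^{1/(h+2)}\rfloor$, then Proposition 2(a) with $\epsilon'=1/2$, and finally Proposition 3 with this $h$.

For large $r$, the instance uses at most $4\ell m^{h+1}\le r$ resources. Its weights and budgets are at most $|\Sigma|\le n$. In the NO case, again for large $r$,
$$(m/\mathrm{val})^h\ge(m/M)^h\ge3r^{1-\epsilon}.$$
The two quantities to compare are now $r^{1-\epsilon}(1+h\ln m+\ln|E|)Q^h\kappa_0$ and $\frac32r^{1-\epsilon}\ln|E|\cdot Q^h\kappa_0$. The running time is $2^{O(Nh\tau\log r/g)}\mathrm{poly}(N)$, and the contradiction follows as before. □

We turn to the upper bound.

**Definition 2.** *Given the set $U$ of uncovered tasks, put $q(p)=|V(p)\cap U|$. Subproblem $(SP^k)$ is to minimize $c(p)/q(p)$ over the feasible paths of $G^k$ with $q(p)\ge1$.*

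The greedy heuristic approximates all these subproblems, selects the best path found, removes its tasks from $U$, and repeats.

**Proposition 5.** [2, 7] *If the subproblems are approximated within $\alpha$, the greedy heuristic has ratio $\alpha H(d)$.*

*Proof.* Share the cost of each selected path equally among its newly covered tasks. While a path $p$ of an optimal cover has $j$ uncovered tasks, each share is at most $\alpha c(p)/j$. The tasks of $p$ thus pay at most $\alpha H(d)c(p)$ in total. □

## 3 Approximation of the $r$-CPCP subproblem

**Observation.** *Throughout this section $k$ and $U$ are fixed, and the index $k$ is omitted. All sets $F(x,y)$ can be computed in time polynomial in $\pi$ and $|I|$. Indeed, $F(x,x)=\{0\}$, and for $y\ne x$ the set $F(x,y)$ consists of the minimal vectors $z+\varphi(u,y)$ with $(u,y)\in A$ and $z\in F(x,u)$. We store one path for each minimal profile $z$, and write $w(z)$ for the weight part of $z$.*

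We split the weight of a path into a base part, which is found exactly by enumeration, and a nonnegative excess, which is approximated.

For a node $x$, let $G_x$ be the graph with nodes $(v,z)$, where $z\in F(x,v)$. It has an arc from $(u,z)$ to $(v,z')$ whenever $(u,v)\in A$ and $z'\le z+\varphi(u,v)$. This arc has cost $c_{uv}$ and *excess*
$$w(z)+w_{uv}-w(z')\in\mathbb N^r.$$

A path of $G_x$ from $(x,0)$ to $(y,z)$ projects to an $x$–$y$ path $p$ of $G$ with $z\le\varphi(p)$. By telescoping, its total excess is $w(p)-w(z)$. Conversely, every path of $G$ starting at $x$ can be lifted to $G_x$ arc by arc. This is because $z+\varphi(u,v)$ is the profile of an $x$–$v$ path, and so is at least some member of $F(x,v)$.

A *frame* consists of:

- tasks $x_1,y_1,\dots,x_\tau,y_\tau$ of $U$, not necessarily distinct;
- profiles $z_j\in F(x_j,y_j)$ for $1\le j\le\tau$;
- stored paths $P_j$ from $y_j$ to $x_{j+1}$ for $0\le j\le\tau$, where $y_0=s$ and $x_{\tau+1}=t$.

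There are at most $n^{2\tau}\pi^{2\tau+1}$ frames. The *base weight* of a frame is $w_0=\sum_jw(z_j)+\sum_jw(P_j)$.

The graph $\hat G$ of a frame is obtained by joining in series disjoint copies of
$$P_0,\ G_{x_1},\ P_1,\ \dots,\ G_{x_\tau},\ P_\tau,$$
where $G_{x_j}$ is restricted to its paths from $(x_j,0)$ to $(y_j,z_j)$. Arcs of the $P_j$ keep their costs and have excess zero.

For a path $p$ of $\hat G$, let $e(p)$ be its total excess, and let $q(p)$ count its arcs whose head is a copy of a task of $U$. Since $G$ is acyclic, a source–sink path $p$ of $\hat G$ projects to an $s$–$t$ path of $G$. The projection has the same cost, number of arcs and value of $q$, and has weight $w_0+e(p)$.

Fix a frame with $R=b-w_0\ge0$, and put
$$L=d+1,\qquad\eta=\frac1{4\tau\lceil\log L\rceil},\qquad\theta=\frac R{4\tau L}.$$
The *class* of a path $p$ with $e(p)\le R$ consists of its two ends, the number $q(p)$, and the integers
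$$\big\lfloor\log_{1+\eta}(1+e_i(p)/\theta_i)\big\rfloor\qquad\text{for all $i$ with }R_i>0.$$

Geometric classes are standard in multicriteria optimization [17]. Building paths by halves makes the error accumulate only $\lceil\log L\rceil$ times, which keeps $r$ out of the exponent of $|I|$.

> **Algorithm 1: DP$(\hat G,R)$**
>
> 1. Let $T_1$ be the set of arcs of $\hat G$ with excess at most $R$.
> 2. For $j=2,\dots,L$, form all concatenations of a path of $T_{\lceil j/2\rceil}$ with a path of $T_{\lfloor j/2\rfloor}$ that have excess at most $R$. Let $T_j$ contain one cheapest concatenation from each class.
> 3. Return the source–sink paths in $T_1\cup\dots\cup T_L$.

**Lemma 1.** *Algorithm 1 runs in time $(2r\tau)^{O(r)}(\pi|I|)^{O(1)}$, and every returned path projects to a feasible path. If $p$ is a source–sink path of $\hat G$ with $|p|\le L$ and $(1+1/\tau)e(p)\le R$, then some returned path $p'$ has $q(p')=q(p)$ and $c(p')\le c(p)$.*

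*Proof.* A returned path has at most $d+1$ arcs and weight at most $w_0+R=b$, so its projection is feasible.

The graph $\hat G$ has $O(\tau\pi n)$ nodes. Each resource contributes at most $1+\log_{1+\eta}(1+4\tau L)=O(\tau^2\ln^2L)$ possible integers to a class. The exponential series gives $(\ln L)^{2r}\le(2r)!\,L$. The number of classes is therefore $(2r\tau)^{O(r)}(\pi n)^{O(1)}$, and the time bound follows.

Let $p$ be any path of $\hat G$ with $j$ arcs, $1\le j\le L$, and $(1+1/\tau)e(p)\le R$. We show by induction on $j$ that $T_j$ contains a path $p'$ with the same ends, $q(p')=q(p)$, $c(p')\le c(p)$, and
$$e(p')+\theta\le(1+\eta)^{\lceil\log j\rceil}\,(e(p)+j\theta).\tag{1}$$

For $j=1$, take $p'=p$. For $j\ge2$, apply the hypothesis to the first $\lceil j/2\rceil$ arcs and to the last $\lfloor j/2\rfloor$ arcs of $p$. The concatenation $p''$ of the two resulting paths satisfies
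$$e(p'')+\theta\le(1+\eta)^{\lceil\log j\rceil-1}(e(p)+j\theta).$$
We have $e(p)\le(1-\frac1{2\tau})R$ and $j\theta\le\frac1{4\tau}R$. The right side is therefore at most $\exp(\frac1{4\tau})(1-\frac1{4\tau})R\le R$, and $p''$ is considered in step 2.

The path $p'$ kept in its class costs no more than $p''$ and satisfies $e(p')+\theta\le(1+\eta)(e(p'')+\theta)$. In coordinates with $R_i=0$, both sides vanish. This proves (1). □

The next lemma creates the slack required by Lemma 1, by giving up one segment per resource.

**Lemma 2.** *For every feasible path $p^*$ with $q(p^*)\ge1$, there are a frame and a source–sink path $p$ of its graph such that*
$$c(p)\le c(p^*),\qquad|p|\le|p^*|,\qquad q(p)\ge\frac\tau{\tau+r}\,q(p^*),\qquad\Big(1+\frac1\tau\Big)e(p)\le b-w_0.$$

*Proof.* Let $u_1,\dots,u_q$ be the tasks of $U$ on $p^*$, in order. For $0\le j\le\tau+r$, put $a_j=\max(1,\lceil jq/(\tau+r)\rceil)$. For $j\ge1$, *segment $j$* is the subpath from $u_{a_{j-1}}$ to $u_{a_j}$, possibly a single node. The segments are arc-disjoint. Lift segment $j$ to $G_{u_{a_{j-1}}}$, and let $z^j$ be its final profile and $e^j$ its excess.

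For each resource, mark a segment of largest excess in that resource. Mark further segments until exactly $r$ are marked. Then, coordinatewise,
$$\sum_{j\text{ unmarked}}e^j\le\tau\sum_{j\text{ marked}}e^j.\tag{2}$$

Replace each marked segment by the stored path of profile $z^j$. This reduces the weight by $e^j$, and increases neither the cost nor the number of arcs. The $\tau$ unmarked segments are now preceded, separated and followed by $\tau+1$ subpaths, possibly trivial. Replace each of these by a stored path with the same ends and no larger profile.

These stored paths, together with the ends and final profiles of the unmarked segments, form a frame. With the lifted unmarked segments they form a source–sink path $p$ of its graph. We have $c(p)\le c(p^*)$ and $|p|\le|p^*|$. The excess $e(p)$ is the left side of (2), so
$$w_0+e(p)\le w(p^*)-\sum_{j\text{ marked}}e^j\le b-e(p)/\tau.$$

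Finally, associate the unit interval $[i-1,i]$ with $u_i$. The intervals of the tasks in segment $j$ cover $[(j-1)q/(\tau+r),\,jq/(\tau+r)]$. Those of the unmarked segments thus cover length at least $\tau q/(\tau+r)$, which gives the bound on $q(p)$. □

> **Algorithm 2: approximation of $(SP)$**
>
> 1. Compute all sets $F(x,y)$ and their stored paths.
> 2. For each frame with $w_0\le b$, run DP$(\hat G,b-w_0)$.
> 3. Output the projection of a returned path minimizing $c(p)/q(p)$, if any path is returned.

*Proof of Theorem 1.* Every returned path visits $x_1\in U$ and is feasible by Lemma 1. Apply Lemma 2 to an optimal path $p^*$ of $(SP)$. The resulting frame has $w_0\le b$, because $e(p)\ge0$. By Lemma 1, the run on this frame returns a path $p'$ with
$$\frac{c(p')}{q(p')}\le\Big(1+\frac r\tau\Big)\frac{c(p^*)}{q(p^*)}.$$
Proposition 5 now gives the ratio. The greedy heuristic calls Algorithm 2 at most $n|K|$ times, and each call examines at most $n^{2\tau}\pi^{2\tau+1}$ frames. The running time follows from Lemma 1. □

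## 4 Conclusion

When commodities may be reused, the logarithmic ratio for constrained path covering survives any fixed number of resources in metric networks. It also survives whenever the Pareto fronts have polynomial size. For metric instances with $r\ge2$, running-time exponent $O(\tau)$ suffices for a factor $1+r/\tau$ in front of the logarithm. Under ETH, exponent $\tau$ forces a factor $1+\Omega_\epsilon(r/(\tau\log r)^{1+\epsilon})$.

We leave open the gap between these two expressions. Our reductions also use many commodities, so they do not settle the trade-off for a single network.
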